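\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}

\title{A Short Proof of Identifiability for the Multilevel Stochastic Block Model: One Edge Rules Out One Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The multilevel stochastic block model describes a network of individuals together with the network of their organizations. Chabert-Liddell, Barbillon, Donnet and Lazega proved that its parameters are identifiable when the blocks of each level have distinct expected degrees and the network is not too small. A short, self-contained proof of this result is given, under the same assumptions. It uses no determinant, no matrix inversion and no summation over configurations of labels. Its only tool is that an edge to an otherwise unused node, centered at the degree of a block, cancels the contribution of that block to an expectation. Products of such edges first match the degrees of two competing parameters, then act as indicators of the latent blocks. The same formulas show that the two observed networks are independent only if their clusterings are.
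\end{abstract}

\emph{Keywords: }Latent variable model, Multilevel network, Identifiability, Lagrange interpolation

\section{Introduction}

Social relations are often recorded at two scales: people exchange advice while the firms that employ them sign contracts. The Stochastic Block Model \citep[SBM,][]{holland1983} summarizes a single network by sorting its nodes into latent blocks. \citet{chabert2021} extended it to such two-level data by letting the block of an individual depend on the block of his or her organization. The resulting model is called the MLVSBM.

The parameters of this model can be interpreted only if the distribution of the two networks determines them. This is the main theoretical result of \citet[Proposition~2]{chabert2021}. Their proof reconstructs the parameters. At each level, it arranges the probabilities of stars in a Hankel matrix, builds a polynomial from the minors of this matrix, and shows that the roots are the degrees of the blocks. Five matrix factorizations with Vandermonde factors are then inverted. The dependence between the levels is handled by several pages of sums over the latent labels.

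\paragraph{Our contribution}
We prove the same result from one elementary identity. Let $d_m$ be the probability that a node of block $m$ is linked to a random node. If node $j$ appears nowhere else in an expectation, the factor $X_{ij}-d_m$ may be replaced by $d_{Z_i}-d_m$, which is zero when the block $Z_i$ of node $i$ is $m$. One edge thus rules out one block.

With $Q$ blocks, we use this twice. Given two parameters with the same distribution, $2Q-1$ edges rule out all but one of their $2Q$ blocks, and this forces their degrees to agree. After that, $Q-1$ edges suffice to isolate a block, and each parameter is read from a product of two such indicators. Comparing two parameters removes the need to reconstruct the degrees, and with it the Hankel matrices. Keeping the products in factored form removes the Vandermonde matrices. Finally, the identity holds whichever level the other factors come from, so the link between the levels requires no computation of its own.

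\paragraph{Related works}
For a single level, \citet{allman2009,allman2011} derive identifiability from Kruskal's theorem on three-way arrays, with more nodes than are needed here. The result for $2Q$ nodes and distinct degrees is Theorem~2.1 of \citet{celisse2012}. Their determinant argument is the one extended by \citet{chabert2021}, and it also serves for multiplex, sampled and multiview networks \citep{barbillon2017,mariadassou2020,desantiago2024}. \citet{bickel2011} use other subgraph moments, and \citet{gunderson2024} recover an SBM from stars and double stars through the eigenvalues of matrix pencils. Our products, if expanded, would involve the same subgraphs as those of \citet{celisse2012} and \citet{chabert2021}.

Both of our algebraic devices are known. The matching of degrees is the classical interpolation proof that a distribution with $Q$ atoms is determined, among such distributions, by $2Q-1$ moments \citep[see][]{wu2020}. This fact also underlies the identifiability of binomial mixtures \citep{teicher1963}. The selection of a block by a polynomial in the degree comes from the study of generalized quasirandom graphs \citep{lovasz2008}: see \citet{spencer2010} and especially \citet[Theorem~11]{grzesik2024}, which is the work closest in method to this one. That theorem characterizes an undirected single-level model with distinct degrees among all graphons, using subgraphs with up to $2Q+1$ nodes. It does not cover $2Q$ nodes or dependent levels. What we add is a form of these devices in which one identity yields the whole multilevel result.

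\paragraph{Outline of the paper}
Section~\ref{sec:model} recalls the model and states the results. Section~\ref{sec:illustration} writes out the case of two blocks and shows that $2Q$ nodes are needed. Section~\ref{sec:discussion} comments on the assumptions. The proofs are in the Appendix and rely on none of the works above.

\section{The multilevel stochastic block model (MLVSBM)}\label{sec:model}

\paragraph{Dataset}
There are $n_I$ individuals and $n_O$ organizations. Individual $i$ belongs to exactly one organization $a(i)$, and the affiliation map $a$ is fixed and known. At each level $s\in\{I,O\}$ we observe a binary $n_s\times n_s$ adjacency matrix $X^s$ without loops. Each level may be directed or undirected.

\paragraph{Model}
Node $i$ of level $s$ has a latent label $Z^s_i\in\{1,\dots,Q_s\}$. The labels of the organizations are independent. Given these, the labels of the individuals are independent. Given all the labels $\mathbf{Z}$, the edges of both levels are independent. The three stages are specified by
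\begin{equation*}
\Prob(Z^O_j=l)=\pi^O_l,\qquad
\Prob(Z^I_i=k\mid Z^O)=\gamma_{kZ^O_{a(i)}},\qquad
\Prob(X^s_{ij}=1\mid \mathbf{Z})=\alpha^s_{Z^s_iZ^s_j}.
\end{equation*}
At an undirected level, $\alpha^s$ is symmetric and one variable $X^s_{ij}=X^s_{ji}$ is drawn per pair. The parameter is $\theta=(\pi^O,\gamma,\alpha^O,\alpha^I)$. We write
\begin{equation*}
\pi^I=\gamma\,\pi^O \qquad\text{and}\qquad d^s=\alpha^s\pi^s .
\end{equation*}
Thus $\pi^I$ is the distribution of the label of an individual. We call $d^s_k$ the \emph{degree} of block $k$ at level $s$. Having $Q_s$ blocks at level $s$ is understood to mean that $\pi^s_k>0$ for every $k$.

\begin{remark}
This convention is implicit in \citet{chabert2021}, who invert $\operatorname{diag}(\pi^O)$ and $\operatorname{diag}(\pi^I)$. It cannot be avoided: if $\pi^s_k=0$, then $\alpha^s_{kk}$ affects neither the degrees nor the observations. The entries of $\gamma$, $\alpha^O$ and $\alpha^I$ are allowed to equal $0$ or $1$.
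\end{remark}

\paragraph{Identifiability}
The following is Proposition~2 of \citet{chabert2021}.

\begin{proposition}\label{prop:identif}
Suppose that:
\begin{enumerate}
\item[$\A$1.] Within each of the vectors $d^I=\alpha^I\gamma\pi^O$ and $d^O=\alpha^O\pi^O$, no two entries are equal.
\item[$\A$2.] $n_I\ge 2Q_I$ and $n_O\ge\max(2Q_O,\,Q_O+Q_I-1)$.
\item[$\A$3.] The individuals are spread over at least $2Q_I$ organizations.
\end{enumerate}
Then any parameter $\theta'$ with the same dimensions that gives $(X^I,X^O)$ the same distribution as $\theta$ equals $\theta$, up to a permutation of the blocks of each level.
\end{proposition}

\noindent The proof is in Appendix~\ref{app:identif}. It requires neither $\A$1 nor positive proportions of $\theta'$.

\paragraph{Independence}
Proposition~1 of \citet{chabert2021} is the first half of the next statement. The second half comes for free from our formula for $\gamma$, as shown in Appendix~\ref{app:indep}.

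\begin{proposition}\label{prop:indep}
Consider the properties:
\begin{enumerate}
\item $Z^I$ and $Z^O$ are independent,
\item all the columns of $\gamma$ are equal,
\item $X^I$ and $X^O$ are independent.
\end{enumerate}
Then $1\Leftrightarrow2\Rightarrow3$. Under $\A$1--$\A$3, all three are equivalent.
\end{proposition}

\section{Illustration on small networks}\label{sec:illustration}

\paragraph{Two blocks per level}
Take $Q_I=Q_O=2$ and four organizations, with individual $i$ in organization $i$. A single edge then isolates a block, and the formulas of Appendix~\ref{app:identif} read, for instance,
\begin{equation*}
\gamma_{11}\pi^O_1=\E\left[\frac{X^I_{12}-d^I_2}{d^I_1-d^I_2}\cdot\frac{X^O_{13}-d^O_2}{d^O_1-d^O_2}\right],
\qquad
\pi^s_1\pi^s_2\alpha^s_{12}=\E\left[X^s_{12}\cdot\frac{X^s_{13}-d^s_2}{d^s_1-d^s_2}\cdot\frac{X^s_{24}-d^s_1}{d^s_2-d^s_1}\right].
\end{equation*}

\paragraph{Fewer than $2Q$ nodes}
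The bounds $n_s\ge 2Q_s$ cannot be lowered, as the usual finite-difference construction of matching moments shows. Put $w_m=(m+1)/(2Q+1)$ for $0\le m\le 2Q-1$. Consider two undirected SBMs with $Q$ blocks, indexed by the even $m$ in one model and by the odd $m$ in the other, with
\begin{equation*}
\pi_m=2^{2-2Q}\binom{2Q-1}{m},\qquad \alpha_{mm'}=w_mw_{m'} .
\end{equation*}
Each has distinct degrees, and their matrices $\alpha$ have no diagonal entry in common. For $r\le 2Q-2$ we have $\sum_m(-1)^m\binom{2Q-1}{m}w_m^r=0$, so the moment $\mu_r=\sum_m\pi_mw_m^r$ is the same in both models. All the edges of a given graph $F$ are present with probability $\prod_v\mu_{\deg_F(v)}$. On fewer than $2Q$ nodes these probabilities agree, hence so do the two distributions, by inclusion--exclusion. The example can be placed at either level of an MLVSBM by taking equal columns in $\gamma$ and keeping the other level fixed.

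\section{Discussion}\label{sec:discussion}

Each assumption has one visible role in the proof. Assumption $\A$3 supplies individuals with independent labels. Assumption $\A$1 ensures that an edge rules out no block other than the intended one. The sizes in $\A$2 count the nodes in our products: two roots with $Q_s-1$ leaves each for $\alpha^s$, and one root with $(Q_I-1)+(Q_O-1)$ leaves for $\gamma$.

The argument shows that the degrees are unique without computing them. To estimate them from subgraph counts, the methods of \citet{celisse2012} and \citet{gunderson2024} remain relevant. Once the degrees are known, Equations~\eqref{eq:gamma} and~\eqref{eq:alpha} give every parameter explicitly.

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{prop:identif}}\label{app:identif}

\paragraph{Notations}
By $\A$3, we may number the nodes so that individual $j$ belongs to organization $j$ for $j\le 2Q_I$. The other individuals are ignored. \emph{Unit $j$} consists of organization $j$, together with individual $j$ if $j\le 2Q_I$. Under any parameter, different units have independent labels, and $Z^s_j$ has distribution $\pi^s$. By $\A$2, all the nodes used below exist. We write $[u,v]$ for the set of integers $j$ with $u\le j\le v$. An empty product equals $1$.

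\paragraph{Removing a leaf}
Let $i\ne j$, let $c$ be a constant, and let $W$ be a function of the labels of the units other than $j$ and of the edges among them, at either level. Under any parameter, with its own degrees $d^s$,
\begin{equation}\label{eq:leaf}
\E\big[W\,(X^s_{ij}-c)\big]=\E\big[W\,(d^s_{Z^s_i}-c)\big].
\end{equation}
Indeed, these labels and edges are jointly independent of $Z^s_j$. Conditioning on them fixes $W$ and $Z^s_i$, and gives $X^s_{ij}$ the mean $\sum_m\alpha^s_{Z^s_im}\pi^s_m=d^s_{Z^s_i}$.

If several factors each have a unit $j$ of their own, we apply \eqref{eq:leaf} to one factor at a time, absorbing the others into $W$.

\paragraph{Identifiability of $d^O$ and $d^I$}
Fix a level and drop the index $s$. Let $d'$ be the degree vector of $\theta'$, and fix a block $k$. Let $c_2,\dots,c_{2Q}$ list the $Q-1$ numbers $d_m$ with $m\ne k$, followed by the $Q$ numbers $d'_m$. By \eqref{eq:leaf}, the statistic $\prod_{j=2}^{2Q}(X_{1j}-c_j)$ has mean $0$ under $\theta'$, and mean
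\begin{equation*}
\pi_k\prod_{m\ne k}(d_k-d_m)\prod_{m=1}^{Q}(d_k-d'_m)
\end{equation*}
under $\theta$. The two means are equal. Since $\pi_k>0$ and $\A$1 holds, $d_k$ must be an entry of $d'$. The $Q$ distinct numbers $d_k$ therefore fill the $Q$ entries of $d'$. After relabeling the blocks of $\theta'$, the two parameters have the same degree vectors at both levels.

\paragraph{Indicators of the blocks}
For a set $J$ of $Q_s-1$ units other than $i$, listed in increasing order as $(j_m)_{m\ne k}$, put
\begin{equation*}
T^s_k(i,J)=\prod_{m\ne k}\frac{X^s_{ij_m}-d^s_m}{d^s_k-d^s_m}.
\end{equation*}
This is the same function of the observations for $\theta$ and for $\theta'$. If each $X^s_{ij_m}$ is replaced by $d^s_{Z^s_i}$, the product becomes $1$ when $Z^s_i=k$ and $0$ otherwise. Hence, for any $W$ involving only units outside $J$, Equation~\eqref{eq:leaf} gives under both parameters
\begin{equation}\label{eq:indicator}
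\E\big[W\,T^s_k(i,J)\big]=\E\big[W\,\ind_{Z^s_i=k}\big].
\end{equation}

\paragraph{Identifiability of $\pi^O$ and $\gamma$}
Take the disjoint sets $J=[2,Q_I]$ and $K=[Q_I+1,Q_I+Q_O-1]$. Two applications of \eqref{eq:indicator} give
\begin{equation}\label{eq:gamma}
\E\big[T^I_k(1,J)\,T^O_l(1,K)\big]=\Prob(Z^I_1=k,\,Z^O_1=l)=\gamma_{kl}\,\pi^O_l .
\end{equation}
The left-hand side is the same under $\theta$ and $\theta'$. Summing over $k$ shows that they share $\pi^O$. Dividing by $\pi^O_l>0$ shows that they share $\gamma$, and hence $\pi^I$.

\paragraph{Identifiability of $\alpha^O$ and $\alpha^I$}
Take now $J=[3,Q_s+1]$ and $K=[Q_s+2,2Q_s]$. In the same way,
\begin{equation}\label{eq:alpha}
\E\big[X^s_{12}\,T^s_k(1,J)\,T^s_l(2,K)\big]
=\E\big[X^s_{12}\,\ind_{Z^s_1=k}\,\ind_{Z^s_2=l}\big]
=\pi^s_k\,\pi^s_l\,\alpha^s_{kl}.
\end{equation}
Dividing by $\pi^s_k\pi^s_l>0$ shows that $\theta$ and $\theta'$ share $\alpha^s$ for $s=O$ and $s=I$. Thus $\theta'=\theta$. \qed

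\section{Proof of Proposition \ref{prop:indep}}\label{app:indep}

\noindent $2\Rightarrow1$: If the columns of $\gamma$ are equal, the conditional distribution of $Z^I$ given $Z^O$ does not depend on $Z^O$.

\medskip
\noindent $1\Rightarrow2$: For every $l$, we have $\gamma_{kl}=\Prob(Z^I_1=k\mid Z^O_{a(1)}=l)=\pi^I_k$.

\medskip
\noindent $1\Rightarrow3$: Each network is generated from the labels of its own level, with independent randomness.

\medskip
\noindent $3\Rightarrow2$, under $\A$1--$\A$3: In \eqref{eq:gamma}, one factor is a function of $X^I$ and the other of $X^O$. Their means are $\pi^I_k$ and $\pi^O_l$, by \eqref{eq:indicator} with $W=1$. Independence gives $\gamma_{kl}\pi^O_l=\pi^I_k\pi^O_l$, so $\gamma_{kl}=\pi^I_k$ for every $l$. \qed

\end{document}
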